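# THE LIMITS OF ROW-WISE CRITERIA FOR H-MATRICES AND OF ERROR BOUNDS FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $GSDD_1^+$ condition, like many criteria for H-matrices, extracts a few numbers from each row and compares them. We consider all criteria and bounds that adaptively extract at most $k$ real numbers from each row and use $q$ free real parameters, with arbitrary formulas definable in an o-minimal structure. Such a criterion can characterize the H-matrices of order $n$ if and only if $k+q\geqslant n-1$. Such a bound for $\|M^{-1}\|_\infty$, or for the Chen–Xiang error constant of the linear complementarity problem, can be exact on all M-matrices if and only if $k+q\geqslant n$. Below these thresholds, on compact boxes of matrices with positive diagonal and negative off-diagonal entries, we determine the best decay exponent of the recognized set to within one. For instance, among such matrices with smallest eigenvalue $\varepsilon$, a valid criterion recognizes a set of measure $O(\varepsilon^\gamma)$ for every $\gamma<n-k-q-2$, while order $\varepsilon^{n-k-q-1}$ is attainable. If columns may be used too, a characterization still needs at least $n/2-O(\sqrt{kn})$ parameters.

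*Mathematics subject classification* (2020): 15B48, 15A60, 90C33, 03C64.

*Keywords and phrases:* H-matrices, $GSDD_1^+$ matrices, scaling matrices, infinity norm bound, linear complementarity problems, lower bounds.

## 1. Introduction

Fix $n\geqslant2$, and put $N=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. Matrices are real, vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. For $M=(m_{ij})$ let $r_i(M)=\sum_{j\ne i}|m_{ij}|$. The comparison matrix $\mu(M)$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. All M-matrices here are nonsingular, and $M$ is an H-matrix when $\mu(M)$ is an M-matrix. Equivalently, $MD$ is strictly diagonally dominant (SDD) for some positive diagonal $D$ [2].

Let $\mathcal Z$ be the set of matrices with positive diagonal and negative off-diagonal entries. For $A\in\mathcal Z$, the eigenvalue $\tau(A)$ of least real part is real and simple, with positive left and right eigenvectors. Such an $A$ is an H-matrix exactly when $\tau(A)>0$, and then $A^{-1}$ is entrywise positive. Write
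$$\Sigma=\{A\in\mathcal Z:\tau(A)=0\}.$$
A *box* is a product of $n^2$ nondegenerate compact intervals contained in $\mathcal Z$. We denote $d$-dimensional Hausdorff measure by $\operatorname{vol}_d$.

Since $D$ is unknown, much work has gone into explicit subclasses of H-matrices. Examples are $SDD_1$ matrices [16], CKV-type matrices [8], $GSDD_1$ matrices [9], and the $GSDD_1^+$ matrices of Geng, Sun, Wang and Zhao [13]. They lead to extensions of Varah's bound [18] and to error bounds for the linear complementarity problem (LCP). The construction in [13] shows the method clearly. Row sums determine a partition, partial row sums determine weights, weighted sums are taken, and one parameter is left free for optimization. We ask how far any continuation of this method can go.

To include all formulas in use, we fix an o-minimal expansion of the real field [11] and call its definable sets and maps *tame*. One may take the real field with exponentiation [19]. Then arithmetic operations, moduli, real powers, logarithms, case distinctions, and suprema over tame sets all preserve tameness. Tame maps need not be continuous.

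**DEFINITION 1.** Let $k\geqslant1$ and $q\geqslant0$. A *row scheme of type $(k,q)$* consists of indices $i_1,\dots,i_T\in N$, each occurring at most $k$ times, and tame real functions $f_1,\dots,f_T$. For a matrix $M$ with rows $m_1,\dots,m_n$ and a parameter $t\in\mathbb R^q$, row $i_s$ *reports* the number
$$z_s=f_s(m_{i_s},t,z_1,\dots,z_{s-1}).$$
The vector $z(M,t)=(z_1,\dots,z_T)$ is the *record*.

**DEFINITION 2.** Given such a scheme, a tame set $F$ and a tame function $g\geqslant 0$, the set
$$\mathcal C=\{M:(t,z(M,t))\in F\text{ for some }t\}$$
is a *test of type $(k,q)$*. The function
$$B(M)=\inf\{g(t,z(M,t)):(t,z(M,t))\in F\},\qquad\inf\emptyset=\infty,$$
is a *bound of type $(k,q)$*.

There is no restriction on the length of the formulas. We prove that $k+q=n-1$ is the exact threshold for characterizing H-matrices, and that $k+q=n$ is the exact threshold for bounds that are sharp on all M-matrices. We also bound, on boxes, the measure of the set on which a smaller scheme succeeds.

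Hoffman and Varga [14] studied which entries the radii in a Geršgorin-type theorem must depend on. The closest lower bounds come from other areas. Abelson [1] studied computation with real-valued messages, and Luo and Tsitsiklis [15] proved that two processors need order $n^2$ such messages to compute an entry of $(X+Y)^{-1}$. Bounds for bit communication appear in [7], and bounds for matrix-vector queries in [5, 10]. These results suggest that exact computation without parameters needs order $n$ reports per row. To our knowledge, the exact trade-off with free parameters and the measure estimates are new. They hold for nonlinear reports made in any order.

Section 2 extracts a scaling matrix from any valid scheme and proves the main estimate. Sections 3, 4 and 5 apply it to H-matrices, inverse bounds and LCP error bounds. Section 6 treats criteria that also use columns.

## 2. Row schemes and scaling matrices

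We first place some known criteria in this setting. A quotient with zero denominator is reported as $-1$ and causes rejection.

**EXAMPLE 1.** Let each row report $u_i=r_i(M)/|m_{ii}|$. This determines $N_1=\{i:u_i\geqslant1\}$ and $N_2=N\setminus N_1$, which we require to be nonempty. Next let each row report $v_i=\sum_{j\in N_1\setminus\{i\}}|m_{ij}|/|m_{ii}|$. The record now determines the weights of [13],
$$h_i=\frac{R_i(M)}{|m_{ii}|}=v_i+(u_i-v_i)\max_{j\in N_2}\frac{v_j}{1-u_j+v_j},\qquad i\in N_2.$$
Finally let each row report $w_i=\sum_{j\in N_2\setminus\{i\}}|m_{ij}|h_j/|m_{ii}|$. The $GSDD_1^+$ condition reads
$$(h_i-w_i)(1-v_j)>v_iw_j,\qquad i\in N_2,\ j\in N_1,$$
so it is a test of type $(3,0)$. The bounds in [13, Theorems 6 and 9] also use $|m_{ii}|$ and one free parameter. They have type $(4,1)$.

Similarly, SDD and Nekrasov matrices form tests of type $(1,0)$, $SDD_1$ matrices a test of type $(2,0)$, and $GSDD_1$ matrices a test of type $(3,0)$. CKV-type matrices form a finite intersection of finite unions of tests of type $(2,0)$.

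For a scheme and a box $\Omega$, put
$$\mathcal R(t,z)=\{A\in\Omega:z(A,t)=z\}.$$
By induction on the reports, this set is *closed under row exchange*: replacing a row of one member by the corresponding row of another gives a member. Such sets admit a common scaling. The argument is the standard one for product families of matrices; compare [4].

**THEOREM 1.** *Let $\mathcal R$ be a nonempty subset of a box $\Omega$, closed under row exchange.*

(i) *If $\sigma\in\{1,-1\}$ and $\sigma\tau\geqslant0$ on $\mathcal R$, there is $x>0$ with $\|x\|=1$ and $\sigma Ax\geqslant0$ for all $A\in\mathcal R$.*

(ii) *If $\Omega$ consists of M-matrices, there is $x>0$ with $Ax\geqslant e$ for all $A\in\mathcal R$ and $\|x\|_\infty\leqslant\sup_{A\in\mathcal R}\|A^{-1}\|_\infty$.*

*Proof.* The closure $\overline{\mathcal R}$ is compact and closed under row exchange.

(i) Let $A_*$ minimize $\sigma\tau$ on $\overline{\mathcal R}$, and let $x$ be its positive unit eigenvector. Suppose that $\sigma(Ax)_i<\sigma(A_*x)_i$ for some $A\in\mathcal R$. Inserting row $i$ of $A$ into $A_*$ gives $A'\in\overline{\mathcal R}$ with $\sigma A'x\leqslant\sigma\tau(A_*)x$, strictly in one coordinate. Multiplying by the positive left eigenvector of $A'$ gives $\sigma\tau(A')<\sigma\tau(A_*)$, a contradiction. Hence $\sigma Ax\geqslant\sigma\tau(A_*)x\geqslant0$.

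(ii) Let $A_*$ maximize $e^TA^{-1}e$ on $\overline{\mathcal R}$, and put $x=A_*^{-1}e$. If $(Ax)_i<1$, the same exchange gives $A'x\leqslant e$ and $A'x\ne e$. Then $A'^{-1}e>x$, a contradiction. Finally, $\|x\|_\infty=\|A_*^{-1}\|_\infty$. □

We use the following standard facts about tame sets [11]: definable choice, the monotonicity theorem, $C^r$ cell decomposition, and the inequality $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty $Y$.

Cell decomposition also gives a chain rule. For a tame map $f$, choose a decomposition into $C^1$ cells on which $f$ is $C^1$. Let $f'(\zeta)$ be the derivative along the cell through $\zeta$, composed with the orthogonal projection onto the tangent space of that cell. Then $f'$ is tame. For every tame map $\varphi$ on an open set,
$$D(f\circ\varphi)=f'(\varphi)\,D\varphi\tag{1}$$
outside a tame set of smaller dimension. Indeed, off such a set, $\varphi$ is locally a $C^1$ map into a single cell.

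We also need the o-minimal Yomdin–Gromov theorem.

**LEMMA 1.** ([17, Sections 2 and 5]; see also [3]) *Let $(Y_\varepsilon)$ be a tame family of subsets of a fixed bounded set, each of dimension at most $d$. There is a constant $C$ such that every $Y_\varepsilon$ is the union of the images of at most $C$ tame $C^1$ maps on $(0,1)^d$, with derivatives bounded by $C$.*

For an integer $p\geqslant1$, call $\gamma$ *$p$-admissible* if
$$\gamma<p-1\qquad\text{or}\qquad\gamma\leqslant\frac{p}{nk+1}.$$
In particular, a positive $p$-admissible exponent always exists. Our main estimate says that a record rarely determines an accurate solution of a linear system.

**THEOREM 2.** *Fix a row scheme of type $(k,q)$, a tame map $\xi:\mathbb R^q\times\mathbb R^T\to\mathbb R^n$, a vector $b\in\{0,e\}$, and $c\in\{0,1\}$ with $p=n-k-q-c\geqslant1$. Let $(Z_\varepsilon)_{0<\varepsilon<1}$ be a tame family of subsets of a box, each of dimension at most $d=n^2-c$. Suppose there is $C_0$ such that, for every $\varepsilon$ and every $A\in Z_\varepsilon$, some $t$ makes $x=\xi(t,z(A,t))$ satisfy*
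$$C_0^{-1}\leqslant\|x\|\leqslant C_0,\qquad\|Ax-b\|\leqslant C_0\varepsilon.\tag{2}$$
*Then $\operatorname{vol}_d(Z_\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$, for every $p$-admissible $\gamma$.*

*Proof.* Choose $t=t(A,\varepsilon)$ tamely. Fix an integer $K\geqslant1$, and assume that $\delta=\varepsilon^{1/K}\leqslant1/2$. Constants may depend on $K$, but not on $\varepsilon$ or on the point considered.

*Step 1. Levels of accuracy.* Let $g_s\in\mathbb R^n$ be the part of $f_s'$ belonging to the row variable, evaluated at $(a_{i_s},t,z_1,\dots,z_{s-1})$. For $0\leqslant s\leqslant T$ put
$$U_j(s)=\operatorname{span}\{g_h:h\leqslant s,\ i_h=j\},\qquad\rho_j(s)=x-P_j(s)x,$$
where $P_j(s)$ is the orthogonal projector onto $U_j(s)$. Then $\dim U_j(s)\leqslant k$, and $P_j(s)$ is a tame function of $(a_j,t,z_1,\dots,z_{s-1})$.

Put $s_0=1$. For $1\leqslant l\leqslant K$, let $s_l$ be the least $s$ such that $\|\rho_j(s)\|\leqslant\delta^l\|x\|$ for some $j$. Necessarily $j=i_{s_l}$, and we call this row the *leader* of level $l$. If no such $s$ exists, put $s_l=T+1$; the level then has no leader. Clearly $s_0\leqslant s_1\leqslant\dots\leqslant s_K$.

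A row is *busy* at level $l$ if it reports at a time in $[s_{l-1},s_l)$. If $n_l$ rows are busy at level $l$, then
$$n_1+\dots+n_K\leqslant nk.\tag{3}$$
If row $j$ is not busy at level $l$, then
$$\|\rho_j(s_l-1)\|=\|\rho_j(s_{l-1}-1)\|\geqslant\delta^{l-1}\|x\|.\tag{4}$$

*Step 2. Charts.* Split $Z_\varepsilon$ according to the finitely many values of $(s_1,\dots,s_K)$. On each part, the map
$$A\longmapsto\Big(x,\ \varepsilon^{-1}(Ax-b),\ \big(\delta^{-l}\rho_{i_{s_l}}(s_l)\big)_{l\geqslant1,\ s_l\leqslant T}\Big)$$
is bounded uniformly in $\varepsilon$. Apply Lemma 1 to its graph. By the area formula, it suffices to bound the Jacobian of each resulting chart $u\mapsto A(u)$ almost everywhere.

Fix $u\in(0,1)^d$ at which all the above quantities are differentiable and (1) holds for the $f_s$, the $P_j(s)$ and $\xi$. We may assume that $DA(u)$ is injective. A dot denotes differentiation in a direction $v\in\mathbb R^d$. Write $E=E(v)=\dot A$, with rows $E_j$. By the choice of charts,
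$$\|E\|+\|\dot x\|\leqslant C\|v\|,\qquad\|Ex+A\dot x\|\leqslant C\varepsilon\|v\|,\qquad\|\dot\rho_{i_{s_l}}(s_l)\|\leqslant C\delta^l\|v\|.\tag{5}$$

Let $V=\{v:\dot t=0\}$. The space $E(V)$ has codimension at most $q+c$ in $\mathbb R^{n\times n}$. By (1) and induction, for $v\in V$,
$$E_j\perp U_j(s)\text{ for all }j\quad\Longrightarrow\quad\dot z_1=\dots=\dot z_s=0.\tag{6}$$

*Step 3. A constraint at each level.* Suppose that level $l$ has leader $i$. Abbreviate $U=U_i(s_l)$, $P=P_i(s_l)$ and $\rho=\rho_i(s_l)$, and set
$$R_l=U^\perp\cap\big(U_i(T)+\mathbb Rx\big),\qquad J_l=I-be_i^T,$$
$$V_l=\{v\in V:E_j\perp U_j(s_l-1)\text{ for all }j,\ \ E_i\in R_l\},$$
where $e_i$ is the $i$th coordinate vector. Note that $\dim U+\dim R_l\leqslant k+1$ and $J_lb=0$.

By (1) and (6), there is a linear map $\Gamma$ such that $\dot Px=\Gamma E_i$ for all $v\in V_l$. Differentiating $\rho=x-Px$ gives
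$$\dot x=P\dot x+\Gamma E_i+\dot\rho.$$
Since $\|Px\|\geqslant\|x\|/2$, we can write $P\dot x=\alpha Px+x'$ with $|\alpha|\leqslant C\|v\|$ and $x'\in U\cap(Px)^\perp$. Moreover,
$$J_lAPx=J_l(Ax-b)-J_lA\rho=O(\delta^l).$$
It follows from (5) that $J_lEx$ lies within $C\delta^l\|v\|$ of the space
$$Q_l=J_lA\big(U\cap(Px)^\perp\big)+J_lA\Gamma R_l,\qquad\dim Q_l\leqslant k.$$
If $\Pi_l$ is the orthogonal projector onto $Q_l^\perp$, this says that
$$\|\Pi_lJ_lE(v)x\|\leqslant C\delta^l\|v\|,\qquad v\in V_l.\tag{7}$$

If level $l$ has no leader, omit the condition on $E_i$ from $V_l$, and take $J_l=I$ and $Q_l=0$. Then (6) gives $\dot z=0$ on $V_l$. Hence $\dot x=0$, and (7) follows from (5).

*Step 4. Combining the levels.* Let $\pi_l$ be the orthogonal projector of $V$ onto $V_l$, and put $\Theta_lv=\Pi_lJ_lE(\pi_lv)x$. Define positive definite quadratic forms on $V$ by
$$G_l(v)=\|E(v)\|^2+\sum_{h=1}^l\delta^{-2h}\|\Theta_hv\|^2,\qquad0\leqslant l\leqslant K.$$
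Determinants are taken in an orthonormal basis of $V$. By (5) and (7), $\det G_K\leqslant C$.

Fix $l\geqslant 1$. Consider the vectors $w\perp Q_l$ that vanish at the busy rows and at the leader of level $l$. To each of them associate the matrix with rows
$$E_j=w_j\,\frac{\rho_j(s_l-1)}{\|\rho_j(s_l-1)\|^2}.$$
The denominators are nonzero by the definition of $s_l$. This matrix satisfies $Ex=w$, and $\|E\|\leqslant C\delta^{1-l}\|w\|$ by (4). These matrices form a space of dimension at least $n-n_l-1-k$. Therefore the space $W_l$ of all $v\in V$ for which $E(v)$ has this form satisfies
$$\dim W_l\geqslant p-1-n_l.$$

We claim that $W_l\subseteq V_h$ for $1\leqslant h\leqslant l$. First, $E_j$ is orthogonal to $U_j(s_l-1)$, which contains $U_j(s_h-1)$. Next suppose that level $h$ has leader $i$. If $s_h=s_l$, then $i$ also leads level $l$, so $E_i=0$. If $s_h<s_l$, then $\rho_i(s_l-1)\in R_h$. This proves the claim.

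Consequently, for $v\in W_l$ we have $\|\Theta_hv\|\leqslant C\|w\|$ when $h<l$, and $\Theta_lv=w$. Thus
$$G_{l-1}(v)\leqslant C\delta^{2-2l}\|w\|^2\leqslant C\delta^2G_l(v),\qquad v\in W_l.$$
Since $G_l\geqslant G_{l-1}$ on all of $V$, the Courant–Fischer theorem gives
$$\det G_{l-1}\leqslant C\delta^{2(p-1-n_l)}\det G_l.$$
Multiplying these inequalities and using (3), we obtain
$$(\det G_0)^{1/2}\leqslant C\delta^{K(p-1)-nk}=C\varepsilon^{p-1-nk/K}.$$
Because $DA$ is bounded, the Jacobian of the chart is at most $C(\det G_0)^{1/2}$. Taking $K$ large proves the assertion for every $\gamma<p-1$.

*Step 5. The remaining exponent.* Take $K=nk+1$. By (3), some level $l$ has $n_l=0$. Use only this level, and replace $R_l$ by $0$ in Step 3. Then $\dim Q_l\leqslant k-1$, so $\dim W_l\geqslant p$, and still $W_l\subseteq V_l$. Comparing $G_0$ with $G_0+\delta^{-2l}\|\Theta_l\,\cdot\|^2$ as in Step 4 gives $(\det G_0)^{1/2}\leqslant C\delta^p=C\varepsilon^{p/(nk+1)}$. □

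## 3. Criteria for H-matrices

We now bound the set of nearly singular H-matrices that a test can recognize.

**THEOREM 3.** *Let $\mathcal C$ be a test of type $(k,q)$ consisting of H-matrices, and suppose that $p=n-1-k-q\geqslant1$. For every box $\Omega$ and every $p$-admissible $\gamma$,*
$$\operatorname{vol}_{n^2-1}\{A\in\mathcal C\cap\Omega:\tau(A)=\varepsilon\}=O(\varepsilon^\gamma).\tag{8}$$
*More generally, if a test of this type satisfies $\sigma\tau\geqslant0$ on $\mathcal C\cap\Omega$ for a sign $\sigma$, then (8) holds for the level $\tau=\sigma\varepsilon$.*

*Proof.* If $(t,z)\in F$, then $\mathcal R(t,z)\subseteq\mathcal C$. Whenever this set is nonempty, choose tamely a vector $\xi(t,z)$ as in Theorem 1(i). Put $\xi=0$ elsewhere.

Let $A\in\mathcal C\cap\Omega$ with $\tau(A)=\sigma\varepsilon$. Choose $t$ with $(t,z(A,t))\in F$, and put $x=\xi(t,z(A,t))$. Let $y$ be the positive unit left eigenvector of $A$. Then
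$$\sigma Ax\geqslant0,\qquad y^T(\sigma Ax)=\varepsilon y^Tx\leqslant\varepsilon.$$
The entries of $y$ are bounded away from zero on $\Omega$, so $\|Ax\|\leqslant C\varepsilon$. Apply Theorem 2 with $b=0$ and $c=1$. □

A Schur complement test shows that this estimate is nearly optimal. Let $k+q\leqslant n-1$, $S=\{1,\dots,k\}$, $\overline S=N\setminus S$ and
$$w(t)=(t_1,\dots,t_q,1,\dots,1)^T\in\mathbb R^{n-k}.$$
Define $\mathcal C_{k,q}$ as the set of $M$ for which $A=\mu(M)$ has the following properties: $A_{SS}$ is an M-matrix, and $(A/A_{SS})w(t)>0$ for some $t>0$.

**THEOREM 4.** *The set $\mathcal C_{k,q}$ is a test of type $(k,q)$ consisting of H-matrices. If $k+q=n-1$, it contains every H-matrix. If $p=n-1-k-q\geqslant1$, then for a suitable box and all small $\varepsilon$, the measure in (8) is at least a positive constant times $\varepsilon^p$.*

*Proof.* Put $x_{\overline S}=w(t)$. Each row $i\in S$ reports the $k$ numbers
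$$\frac{|m_{ij}|}{|m_{ii}|}\quad(j\in S\setminus\{i\}),\qquad\frac{\sum_{j\notin S}|m_{ij}|x_j}{|m_{ii}|}.\tag{9}$$
These decide whether $A_{SS}$ is an M-matrix, and if so they determine $x_S=-A_{SS}^{-1}A_{S\overline S}x_{\overline S}$. Each row $i\notin S$ then reports $(Ax)_i$, which is the corresponding entry of $(A/A_{SS})w(t)$. So the type is $(k,q)$.

The matrix $A$ is an M-matrix if and only if both $A_{SS}$ and $A/A_{SS}$ are M-matrices. A matrix with nonpositive off-diagonal entries is an M-matrix if and only if it maps some positive vector to a positive vector [2]. When $k+q=n-1$, every positive vector in $\mathbb R^{n-k}$ is a multiple of some $w(t)$. This proves the first two assertions.

For the third, take a box containing $A_*=nI-ee^T$ in its interior. For $A\in\Sigma$ near $A_*$, let $x$ be its null vector with $x_n=1$. Multiplying $A$ on the right by positive diagonal matrices shows that $A\mapsto(x_j)_{k+q<j<n}$ is a submersion of $\Sigma$ into $\mathbb R^p$. So, for fixed $\theta>0$, these $p$ coordinates are within $\theta\varepsilon$ of $1$ on a set of measure at least a constant times $\varepsilon^p$.

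On this set, replace these coordinates by $1$ to get $x'$, and put $A'=A+\varepsilon I$. If $\theta$ is small, then $A'x'=A(x'-x)+\varepsilon x'>0$. Hence $A'$ is an M-matrix and
$$(A'/A'_{SS})x'_{\overline S}=(A'x')_{\overline S}-A'_{\overline SS}(A'_{SS})^{-1}(A'x')_S>0.$$
Thus $A'\in\mathcal C_{k,q}$ and $\tau(A')=\varepsilon$. □

Classes such as the CKV-type matrices combine exponentially many tests. The next lemma reduces any such combination to one of its members.

**LEMMA 2.** *Let $\mathcal C$ be a finite Boolean combination of tame sets $\mathcal C_j$. Suppose that $\mathcal C$ consists of H-matrices and that $\overline{\mathcal C}$ contains a nonempty relatively open subset of $\Sigma$. Then there are an index $j$, a sign $\sigma$ and a box $\Omega$ whose interior meets $\Sigma$, such that*
$$\{A\in\Omega:\sigma\tau(A)>0\}\subseteq\mathcal C_j\cap\Omega\subseteq\{A\in\Omega:\sigma\tau(A)\geqslant0\}.\tag{10}$$

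*Proof.* The set $Y=\big(\bigcup_j\partial\mathcal C_j\big)\setminus\Sigma$ has dimension at most $n^2-1$. Therefore $\overline Y\cap\Sigma$ has dimension at most $n^2-2$. Choose a point of $\overline{\mathcal C}\cap\Sigma$ outside $\overline Y$. Take a neighbourhood of it in $\mathcal Z\setminus Y$ whose two sides $\tau>0$ and $\tau<0$ are connected.

Each $\mathcal C_j$ either contains or misses each side. Since $\mathcal C$ meets the first side and misses the second, some $\mathcal C_j$ contains exactly one of them. Any small box around the point now satisfies (10). □

**COROLLARY 1.** *The H-matrices of order $n$ form a finite Boolean combination of tests of type $(k,q)$ if and only if $k+q\geqslant n-1$, and then a single test suffices. If $k+q\leqslant n-2$ and such a combination $\mathcal C$ consists of H-matrices, then $\overline{\mathcal C}\cap\Sigma$ is nowhere dense in $\Sigma$.*

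*Proof.* Under (10), the measure of $\{A\in\mathcal C_j\cap\Omega:\tau(A)=\sigma\varepsilon\}$ stays bounded away from zero. For $k+q\leqslant n-2$ this contradicts Theorem 3, so Lemma 2 gives the last assertion. Necessity follows, because all of $\Sigma$ lies in the closure of the H-matrices. Sufficiency follows from Theorem 4. □

**EXAMPLE 2.** For SDD matrices, the measure in (8) has order $\varepsilon^{n-1}$ on a box around $nI-ee^T$, by the submersion argument above. For $GSDD_1^+$ matrices with $n\geqslant5$, it is $O(\varepsilon^\gamma)$ on every box, for every $\gamma<n-5$. In general, no choice of formulas of type $(k,q)$ improves the exponent of plain diagonal dominance by more than $k+q+1$.

## 4. Infinity norm bounds for the inverse

The same estimate controls how often an upper bound for $\|A^{-1}\|_\infty$ can be nearly exact.

**THEOREM 5.** *Let $\Omega$ be a box of M-matrices, and let $B$ be a bound of type $(k,q)$ with $B(A)\geqslant\|A^{-1}\|_\infty$ on $\Omega$. If $p=n-k-q\geqslant1$, then for every $p$-admissible $\gamma$,*
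$$\operatorname{vol}_{n^2}\{A\in\Omega:B(A)\leqslant(1+\varepsilon)\|A^{-1}\|_\infty\}=O(\varepsilon^\gamma).\tag{11}$$

*Proof.* If $(t,z)\in F$, then $\|A^{-1}\|_\infty\leqslant g(t,z)$ on $\mathcal R(t,z)$. When this set is nonempty, Theorem 1(ii) lets us choose tamely $x=\xi(t,z)$ with $Ax\geqslant e$ on $\mathcal R(t,z)$ and $\|x\|_\infty\leqslant g(t,z)$.

For $A$ in the set (11), choose $t$ with $(t,z(A,t))\in F$ and $g(t,z(A,t))\leqslant(1+2\varepsilon)\|A^{-1}\|_\infty$. Choose $i$ with $(A^{-1}e)_i=\|A^{-1}\|_\infty$. Then
$$\sum_j(A^{-1})_{ij}(Ax-e)_j=x_i-\|A^{-1}\|_\infty\leqslant2\varepsilon\|A^{-1}\|_\infty.$$
All terms are nonnegative, and the entries of $A^{-1}$ are bounded above and away from zero on $\Omega$. Hence $\|Ax-e\|\leqslant C\varepsilon$. Also $x\geqslant A^{-1}e$ and $\|x\|_\infty\leqslant3\|A^{-1}\|_\infty$, so (2) holds. Apply Theorem 2 with $b=e$ and $c=0$. □

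**THEOREM 6.** *Let $p=n-k-q\geqslant0$, and let $\Omega$ be a box of M-matrices. There is a bound $B$ of type $(k,q)$, finite only on H-matrices, such that $B(M)\geqslant\|M^{-1}\|_\infty$ on all H-matrices and the following hold.*

(i) *If $p=0$, then $B(M)=\|\mu(M)^{-1}\|_\infty$ for every H-matrix $M$.*

(ii) *If $p\geqslant1$, then for all small $\varepsilon$ the volume in (11) is at least a positive constant times $\varepsilon^p$.*

*Proof.* Fix an interior point $A_*$ of $\Omega$, and let $x^*=A_*^{-1}e$. With $S=\{1,\dots,k\}$ and $t>0$, put
$$x_{\overline S}=(t_1,\dots,t_q,x^*_{k+q+1},\dots,x^*_n)^T.$$
Use the reports (9), adding $1$ to the last numerator. Let $A=\mu(M)$, and reject unless $A_{SS}$ is an M-matrix. The reports then determine $x_S>0$ with $(Ax)_i=1$ for $i\in S$. The other rows report $(Ax)_i$. Accept if these numbers are all at least $1$, and set $g=\|x\|_\infty$.

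On acceptance, $x>0$ and $Ax\geqslant e$. Varah's bound [18] for $M\operatorname{diag}(x)$ gives $\|M^{-1}\|_\infty\leqslant\|x\|_\infty$. Moreover $x\geqslant A^{-1}e$, and equality can be attained when $p=0$. This proves (i).

For (ii), let $L$ consist of the last $p$ indices. For $A$ near $A_*$, choose $t$ so that $(Ax)_i=1$ for all $i\notin L$. The resulting $x$ is near $x^*$ and depends only on the rows outside $L$. For $i\in L$, the condition $1\leqslant(Ax)_i\leqslant1+\varepsilon$ says that $a_{ii}$ lies in an interval of length $\varepsilon/x_i^*$ near $(A_*)_{ii}$. By Fubini's theorem, these conditions define a subset of $\Omega$ of volume at least a constant times $\varepsilon^p$. On this subset the record is accepted and $x\leqslant(1+\varepsilon)A^{-1}e$. □

Theorems 5 and 6 give the second threshold.

**COROLLARY 2.** *A bound of type $(k,q)$ equal to $\|M^{-1}\|_\infty$ on all M-matrices of order $n$ exists if and only if $k+q\geqslant n$.*

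## 5. Error bounds for the LCP

Let $M$ be a P-matrix and $h\in\mathbb R^n$. The LCP $\min\{u,Mu+h\}=0$ has a unique solution $u^*$. Chen and Xiang [6] proved that
$$\|u-u^*\|_\infty\leqslant\beta(M)\,\|\min\{u,Mu+h\}\|_\infty,\qquad\beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty,$$
where $D=\operatorname{diag}(d)$. The error bounds for subclasses of H-matrices, including the one in [13], are upper estimates of $\beta(M)$. The inequality in the next lemma is a normalized form of the bound of García-Esnaola and Peña [12].

**LEMMA 3.** *If $M$ has positive diagonal, $x\geqslant e$ and $\mu(M)x\geqslant e$, then $\beta(M)\leqslant\|x\|_\infty$. If $M$ is an M-matrix, equality holds for the unique $x$ with $\min\{x-e,Mx-e\}=0$.*

*Proof.* We have $\mu(I-D+DM)x=(I-D)x+D\mu(M)x\geqslant e$. Varah's bound, after scaling by $\operatorname{diag}(x)$, gives the inequality.

For an M-matrix, the stated equation is an LCP in $x-e$, so it has a unique solution. Put $d_i=1$ if $(Mx)_i=1$, and $d_i=0$ otherwise. Then $(I-D+DM)x=e$, so $\beta(M)\geqslant\|x\|_\infty$. □

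**THEOREM 7.** (i) *Let $\Omega$ be a box of M-matrices with diagonal entries at most $1$. Let $B$ be a bound of type $(k,q)$ with $B\geqslant\beta$ on $\Omega$. If $p=n-k-q\geqslant1$, then for every $p$-admissible $\gamma$,*
$$\operatorname{vol}_{n^2}\{A\in\Omega:B(A)\leqslant(1+\varepsilon)\beta(A)\}=O(\varepsilon^\gamma).$$

(ii) *A bound of type $(k,q)$ equal to $\beta$ on all M-matrices of order $n$ exists if and only if $k+q\geqslant n$. It can then be chosen finite and at least $\beta$ on all H-matrices with positive diagonal.*

*Proof.* (i) For $A\in\Omega$, the vector $x=A^{-1}e$ satisfies $a_{ii}x_i\geqslant1$, so $x\geqslant e$. Lemma 3 gives $\beta(A)=\|A^{-1}\|_\infty$, and Theorem 5 applies.

(ii) Necessity follows from (i). For $k+q=n$, use the scheme of Theorem 6 with $x_{\overline S}=t\geqslant e$, but determine $x_S$ from
$$\min\Big\{x_i-1,\ \frac{(Ax)_i-1}{a_{ii}}\Big\}=0,\qquad i\in S,$$
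where $A=\mu(M)$. The reports determine this LCP, and it is uniquely solvable when $A_{SS}$ is an M-matrix. On acceptance, $x\geqslant e$ and $Ax\geqslant e$, so the bound is valid by Lemma 3.

If $M$ is an H-matrix, take $t$ from the solution of $\min\{x-e,Ax-e\}=0$. By uniqueness, the scheme recovers that solution and accepts. So the bound is finite, and Lemma 3 shows that it is exact on M-matrices. □

**EXAMPLE 3.** Let $n\geqslant6$, and let $\Omega$ be as in Theorem 7(i). Every valid bound of type $(4,1)$, the type used in [13], has relative error at most $\varepsilon$ only on a subset of $\Omega$ of volume $O(\varepsilon^\gamma)$, for every $\gamma<n-6$. This holds even though the parameter is optimized separately for each matrix.

## 6. Criteria that use rows and columns

Define a *cross test of type $(k,q)$* as in Definitions 1 and 2, but let $f_s$ depend on both row $i_s$ and column $i_s$. For example, Ostrowski's condition $|m_{ii}|>r_i(M)^\alpha r_i(M^T)^{1-\alpha}$, with $\alpha\in[0,1]$ free, is a cross test of type $(1,1)$. We show that $k+q$ must still grow linearly with $n$.

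A *collar* is a set $O\times(0,\eta)$, where $O\subseteq\mathbb R^d$ is a nonempty open cube.

**LEMMA 4.** *In a finite tame partition of a collar, some part contains a collar. If $\varphi(u,\varepsilon)$ is a bounded tame map on a collar, then on a smaller collar it is $C^1$, and $\varphi$ and $D_u\varphi$ converge uniformly as $\varepsilon\to0$.*

*Proof.* For each $u$, some part contains a segment $\{u\}\times(0,\eta(u))$. Choose the part and $\eta(u)$ tamely. On some closed cube the part is constant and $\eta$ is continuous, which gives the first assertion.

We may therefore assume that $\varphi$ is $C^2$ and that every component of $\varphi$ and $D_u\varphi$ is monotone in $\varepsilon$. The limits are tame. So on a smaller closed cube, each limit is finite and continuous, or identically $+\infty$, or identically $-\infty$. By Dini's theorem the convergence is uniform. Since $\varphi$ is bounded, the mean value theorem excludes infinite limits. □

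**THEOREM 8.** *Let $m=\lfloor n/2\rfloor$ and*
$$q<m-2-3\sqrt{k(n-m)}.$$
*If a finite Boolean combination $\mathcal C$ of cross tests of type $(k,q)$ consists of H-matrices, then $\overline{\mathcal C}\cap\Sigma$ is nowhere dense in $\Sigma$. In particular, $\mathcal C$ is not the class of all H-matrices.*

*Proof.* Put $\nu=\lfloor(m-q)/3\rfloor$, so that $\nu>\sqrt{k(n-m)}$. If the assertion fails, Lemma 2 gives a single cross test satisfying (10).

*Step 1. Reduction to two matrices.* Partition $A$ into blocks, with $Y=A_{22}$ of order $m$. Choose a point of $\Sigma$ in the interior of $\Omega$ at which $A_{12}$ and $A_{21}$ have rank $m$, and freeze these two blocks. At this point the proper principal submatrix $A_{11}$ is an M-matrix, and
$$A_{11}\longmapsto X=-A_{21}A_{11}^{-1}A_{12}$$
is a submersion. Restrict $A_{11}$ to an affine subspace on which this map is a local diffeomorphism.

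Apart from $t$ and earlier reports, each report now depends on $X$ alone or on $Y$ alone. There are at most $k(n-m)$ reports of each kind. Near the chosen point, $W=X+Y$ has positive diagonal and negative off-diagonal entries. Also $\tau(W)$ has the sign of $\tau(A)$, because $\det A=\det A_{11}\det W$.

Let $u=(X,Y)$ range over a small part of the hypersurface $\tau(X+Y)=0$. Let $x$ and $y$ be the positive unit null vectors of $W$ and $W^T$. For small $\varepsilon$, the pair $(X+\sigma\varepsilon I,Y)$ is accepted with a tamely chosen parameter $t(u,\varepsilon)$.

At this pair, let $U_s^X$ be the span of the $X$-gradients of those of $f_1,\dots,f_s$ that depend on $X$. Put
$$L_s^X=\{E\perp U_s^X:\ y^TEx=0,\ \ D_ut\,(E,0)=0\}.$$
Define $U_s^Y$ and $L_s^Y$ symmetrically. As in (6), along $L_s^X\times\{0\}$ the derivatives of $t$, of $z_1,\dots,z_s$, and hence of the projector onto $U_s^Y$, vanish. The same holds with $X$ and $Y$ interchanged.

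By Lemma 4 we may assume that (1) holds throughout a collar, and that the projectors onto all these spaces converge in $C^1$ as $\varepsilon\to0$. Bars denote the limit spaces. Put
$$\mathcal T(u)=\{wx^T+yv^T:v,w\in\mathbb R^m\},\qquad\kappa_s^X=\dim(\bar U_s^X\cap\mathcal T),\qquad\kappa_s^Y=\dim(\bar U_s^Y\cap\mathcal T).$$
After shrinking again, these dimensions do not depend on $u$.

The map $\Phi(E)=(Ex,E^Ty)$ has kernel $\mathcal T^\perp$, and $\dim\mathcal T=2m-1$. Since $\bar L_s^X$ has codimension at most $q+1$ in $(\bar U_s^X)^\perp$, we obtain
$$\dim\Phi(\bar L_s^X)\geqslant2m-2-q-\kappa_s^X,\tag{12}$$
and likewise for $Y$. Both images lie in $y^\perp\times x^\perp$.

*Step 2. One of $\kappa_T^X$, $\kappa_T^Y$ is large.* As in [1], we use a mixed second derivative. Fix $u_0=(X_0,Y_0)$, and let $E\in\bar L_T^X$ and $E'\in\bar L_T^Y$ at $u_0$. Projecting $E$ onto $L_T^X$ and $E'$ onto $L_T^Y$ gives two vector fields tangent to the hypersurface. Their integral curves from $u_0$ have the forms $(X_\varepsilon(a),Y_0)$ and $(X_0,Y_\varepsilon(a'))$. On a fixed interval they converge to integral curves $(X(a),Y_0)$ and $(X_0,Y(a'))$ of the limit fields.

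The parameter and the record are constant along both curves. By induction on the reports, $(X_\varepsilon(a)+\sigma\varepsilon I,Y_\varepsilon(a'))$ has the same record for this parameter, so it is accepted. Letting $\varepsilon\to0$ in (10) gives
$$\sigma\tau\big(X(a)+Y(a')\big)\geqslant0,$$
with equality when $a=0$ or $a'=0$. Hence the mixed derivative at the origin vanishes. By the second-order perturbation formula for a simple eigenvalue, this means that
$$y^TEW^\#E'x+y^TE'W^\#Ex=0,$$
where $W^\#$ is the group inverse of $W$.

Thus $\Phi(\bar L_T^X)$ and $\Phi(\bar L_T^Y)$ are orthogonal for the bilinear form
$$\big((w,v),(w',v')\big)\longmapsto v^TW^\#w'+v'^TW^\#w$$
on $y^\perp\times x^\perp$. This form is nondegenerate, because $W^\#$ is invertible on $y^\perp$ and $y^Tx\ne0$. So the two dimensions add up to at most $2m-2$. By (12),
$$\max\{\kappa_T^X,\kappa_T^Y\}\geqslant m-1-q\geqslant2\nu-1.$$

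*Step 3. Counting reports.* Let $s$ be the first time at which $\kappa_s^X$ or $\kappa_s^Y$ reaches $2\nu-1$. Only one of them can change at each step, so by symmetry we may assume that $\kappa_s^X\geqslant2\nu-1$ and $\kappa_s^Y\leqslant2\nu-2$.

Restrict to an open set on which $u\mapsto\bar U_s^X(u)$ has constant rank. Let $\Lambda$ be a nonempty level manifold of this map, with common value $U$. Its tangent spaces contain $\{0\}\times\bar L_s^Y$. In a direction $(0,E')$ of this space,
$$W\dot x=-E'x,\qquad W^T\dot y=-E'^Ty.$$
By (12), the differentials of $x$ and of $y$ on $\Lambda$ therefore each have rank at least
$$(2m-2-q-\kappa_s^Y)-(m-1)\geqslant m+1-q-2\nu>\nu.$$
So neither vector stays in a subspace of dimension less than $\nu$ on an open part of $\Lambda$. We can thus choose $u_1,\dots,u_\nu\in\Lambda$ successively, so that the vectors $x(u_l)$ are linearly independent and so are the vectors $y(u_l)$.

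In bases extending these vectors, $\mathcal T(u_l)$ consists of the matrices supported on row $l$ and column $l$. It meets $\sum_{h<l}\mathcal T(u_h)$ in dimension $2(l-1)$. Consequently
$$k(n-m)\geqslant\dim U\geqslant\sum_{l=1}^\nu\big(2\nu-1-2(l-1)\big)=\nu^2,$$
which contradicts the choice of $\nu$. □

## Conclusions

For tame row schemes, one more report per row is worth exactly one more free parameter. Characterizing H-matrices requires $k+q\geqslant n-1$. Inverse bounds and LCP error bounds that are exact on M-matrices require $k+q\geqslant n$. Both thresholds are attained. If a scheme falls short of its threshold by $p\geqslant1$, the best possible decay exponent in (8) and (11) lies between $p-1$ and $p$. We have not determined its exact value, nor the exact threshold for cross tests.

These estimates are asymptotic in $\varepsilon$, for a fixed scheme and a fixed box of matrices without zero entries. They do not restrict criteria designed for a prescribed sparsity pattern, or iterations whose number of sweeps grows as the matrix approaches singularity.
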